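# Partial Matrix Completion Without a Sampling Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial matrix completion asks for a large set of entries of a low-rank matrix that can be filled in accurately. Existing guarantees require independent samples from a fixed distribution, and they promise no more entries than that distribution supports. We remove both restrictions. An adaptive adversary reveals noisy entries of an $n\times n$ matrix of bounded max-norm, and a deterministic polynomial-time algorithm publishes values that it never revises. We prove that (a) the published values have mean squared error $\varepsilon$, up to a near-linear additive term in the total error, and (b) all but $O(n\log n/\varepsilon^2)$ of the adversary's entries are published *before* they are revealed. With exact observations, (c) every unpublished entry is provably undetermined by the data. For any fixed observation pattern, we obtain (a) and (c) from noisy data as well. The algorithm then covers essentially everything that any method could complete from exact data with error of order $\varepsilon^2$. This square is unavoidable, and the bound in (b) is optimal up to its logarithmic factor, which is itself necessary for fixed $\varepsilon$.

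## 1 Introduction

A recommendation system sees a few entries of a user–movie matrix and must estimate the rest. Even when the matrix has low rank, some parts of it may be impossible to infer. Hazan, Kalai, Kanade, Mohri and Sun [13] therefore proposed *partial matrix completion*, in which the algorithm chooses which entries to fill in. Given independent samples from an unknown distribution $\mu$, their algorithms complete at least $1/\max_x\mu(x)$ entries with small average error.

Two issues remain. First, ratings are not independent draws. What is rated tomorrow depends on what was liked today, and one community of users may join long after another.

Second, the data may determine far more entries than this benchmark promises. Suppose that a group of enthusiasts has rated a full $n^{3/4}\times n^{3/4}$ block, and that $n\log^3 n$ further ratings are scattered at random. The scattered ratings suffice to complete almost the whole matrix. The programs of [13] weight all observations equally, so the block drowns them out and the coverage is $O(n^{3/2})$.

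We ask what can be completed when nothing is assumed about the locations of the observations.

**Definition 1 (Adversarial partial matrix completion).** In each round, an adversary names an entry of an unknown matrix $M^\star$ and reveals a possibly noisy value for it. The learner maintains a set $F$ of *published* entries with values $\hat M_x$. A published value is never withdrawn or changed. A round is a *miss* if the named entry is not yet in $F$. The learner has three goals:

- **Accuracy:** the average of $(\hat M_x-M^\star_x)^2$ over $F$ is small at all times.
- **Anticipation:** there are few misses.
- **Maximality:** an entry remains unpublished only if the observations do not determine it.

Anticipation replaces coverage of $\mu$. An adversary interested in an arbitrary set $U$ can keep naming unpublished entries of $U$. A learner with at most $B$ misses must then publish all of $U$ after $B$ observations, without ever being told what $U$ is.

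**Challenges of the adversarial problem.** One might publish an entry only when all consistent matrices agree on it. As [13] observes, a low-rank perturbation can change any single unobserved entry, so this rule can miss in every round.

Alternatively, one might solve a maximum coverage program after each observation. Its solutions need not be nested, and nothing forces them to contain the next request. Regret bounds do not directly help either, since they control predictions that receive feedback. Here the learner may publish $n^2$ values after seeing only about $n\log n$.

### 1.1 Our contribution

We meet the three goals with one potential function. We state the results for max-norm at most $1$. Section 2 explains the rescaling for rank-$k$ matrices.

**Corollary 2 (Adversarial sequence).** *Let $M^\star\in\mathbb R^{n\times n}$ satisfy $\|M^\star\|_{\max}\le1$, and let $0<\varepsilon\le 1$. There are a deterministic polynomial-time learner and a number $B=O(n\log n/\varepsilon^2)$ with the following guarantee. Against any adaptive adversary, with probability at least $1-1/n$ over the noise, at all times:*

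1. $\sum_{x\in F}(\hat M_x-M_x^\star)^2\le\varepsilon(|F|+2B)$.
2. *There have been at most $B$ misses.*
3. *If the observations are exact, some matrix $Z$ with $\|Z\|_{\max}\le1$ vanishes on every observed entry and is at least $\varepsilon/40$ on every unpublished entry.*

We call $Z$ a *witness*. Adding a multiple of $Z$ to $M^\star$ leaves the data unchanged and moves every unpublished entry at once. The next result extends maximality to noisy data.

**Corollary 3 (Optimal coverage for every pattern).** *Given independent noisy values on an arbitrary set $S$, a polynomial-time algorithm outputs $F\supseteq S$ and $\hat M$ such that, for some $B=O(n\log n/\varepsilon^2)$:*

1. *With probability at least $0.99$, $\sum_{x\in F}(\hat M_x-M_x^\star)^2\le\varepsilon(|F|+2B)$.*
2. *Consider any procedure that sees the exact values on $S$ and completes entries with average error at most $c\varepsilon^2$ throughout the unit max-norm ball, where $c>0$ is an absolute constant. Whenever $\|M^\star\|_{\max}\le1/2$, it places $99\%$ of its expected coverage inside $F$.*

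The competing procedure may have unlimited running time and may be designed for this particular $S$. Corollary 2 is a special case of Theorem 5, which also bounds the error within every submatrix. Corollary 3 is a special case of Theorem 7. Section 5 gives lower bounds.

### 1.2 Related work

**Partial matrix completion.** The problem and the fractional confidence matrices used below are from [13]. That paper also has an online algorithm, with a regret bound for an auxiliary game on arbitrary sequences. Its consequences for accuracy and coverage assume independent samples. We know of no earlier anticipation guarantee for partial matrix completion, and of no earlier algorithm that certifies every abstention.

**Deterministic observation patterns.** Expander patterns allow full completion [2, 15]. Lee and Shraibman [16] transfer error bounds from observed to unobserved entries by comparing weightings in the dual max-norm. We use their inequality in Section 4. As Foucart et al. [10] point out, that work treats neither noise nor optimality. Foucart et al. ask which weightings of the entries can be recovered from a given noisy pattern, and they treat rank-one weightings. Chatterjee [6] characterizes, asymptotically, the dense patterns that allow stable recovery of the whole matrix. Our completed region can have any shape and any density.

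**Online prediction and abstention.** Online matrix prediction [7, 14] receives feedback on each prediction. KWIK learning [17] requires every prediction to be accurate, which is impossible here. Label-efficient prediction [4] and deterministic apple tasting [5] trade feedback against errors on a given sequence of queries. The idea of charging a potential for unchecked predictions appears in [5].

**Barriers and determinants.** Our algorithm draws on the barrier method [1], the determinant argument for online row sampling [8], and log-determinant regularization [7]. The fact that maximizing a determinant creates zeros in the inverse goes back to Dempster [9]. A related offline duality between dense approximations of a graph and embeddings appears in [12].

## 2 Problem Setup and Preliminaries

Let $\mathcal X=[m]\times[n]$ and $p=m+n$. We regard the rows and columns as $p$ distinct *vertices*, so an entry $x=(i,j)$ has two endpoints. We write $\circ$ for the entrywise product and $\mathbf 1_S$ for the indicator matrix of $S\subseteq\mathcal X$. Logarithms are natural unless marked otherwise.

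### 2.1 The Matrix Class

The max-norm is $\|M\|_{\max}=\min_{M=UV^\top}\|U\|_{2,\infty}\|V\|_{2,\infty}$, where $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm. Let $\mathcal B$ be its unit ball, and let $\|A\|^*=\max_{G\in\mathcal B}\langle A,G\rangle$ be the dual norm.

**Lemma 4.**

1. *$\|A\|_{\max}$ is at least $\max_x|A_x|$. It is at most the largest row norm of $A$, and at most the largest column norm.*
2. $\|A\circ A'\|_{\max}\le\|A\|_{\max}\|A'\|_{\max}$.
3. *An off-diagonal block of a positive semidefinite matrix with diagonal at most $1$ belongs to $\mathcal B$.*

These standard facts follow, respectively, from Cauchy–Schwarz and the trivial factorizations, from tensoring factor vectors, and from a Gram representation. We also use Grothendieck's inequality:
$$\mathcal B\subseteq K_G\operatorname{conv}\{\sigma\tau^\top:\sigma\in\{\pm1\}^m,\ \tau\in\{\pm1\}^n\},\qquad K_G<1.8.$$

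We assume $M^\star\in\mathcal B$. If $\|M^\star\|_{\max}\le K$ and the observations lie in $[-K,K]$, divide by $K$ and replace $\varepsilon$ by $\varepsilon/K^2$. A rank-$k$ matrix with entries in $[-1,1]$ has max-norm at most $\sqrt k$ [18]. For such matrices the miss bound becomes $O(k^2p\log p/\varepsilon^2)$.

### 2.2 Observations and Loss

In round $t$ the adversary chooses $x_t$, knowing $M^\star$ and the entire past. The learner then sees $y_t\in[-1,1]$, where
$$\mathbb E[y_t\mid\text{past},x_t]=M^\star_{x_t}.$$
In particular, locations may depend on earlier noise. In the *exact* model the learner knows that $y_t=M^\star_{x_t}$. We denote the set of entries observed so far by $S$.

The learner keeps a confidence matrix $C\in[0,1]^{\mathcal X}$ and publishes $F=\{x:C_x=1\}$. For sets $R$ of rows and $T$ of columns, put
$$\operatorname{Err}(R,T)=\sum_{x\in R\times T}C_x(\hat M_x-M^\star_x)^2,\qquad \operatorname{Err}=\operatorname{Err}([m],[n]).$$
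These quantities upper bound the corresponding errors on published entries.

Fix $0<\theta\le1$. For a vertex $v$ and a vertex set $A$, define
$$d_v=\theta^{-2}+\sum_{x\ni v}C_x,\qquad \operatorname{vol}(A)=\sum_{v\in A}d_v,\qquad B=768\,\theta^{-2}p\log p.$$
Note that $1\le\theta^2d_v\le p$.

## 3 An Efficient Online Algorithm

For each entry, the algorithm stores a quadratic polynomial
$$Q_x(z)=Q^{(0)}_x+Q^{(1)}_xz+Q^{(2)}_xz^2.$$
Placing confidence $s$ on a value $a$ adds $s(z-a)^2$, the loss that results if the true entry is $z$. An observation lets us subtract a polynomial whose value at the true entry is nonpositive in expectation. Up to noise, $\sum_xQ_x(M^\star_x)$ therefore bounds the total error.

We control this sum by keeping the following three $p\times p$ matrices positive definite:
$$P^{(k)}=\theta\operatorname{diag}(d_v)-\begin{pmatrix}0&Q^{(k)}\\ Q^{(k)\top}&0\end{pmatrix},\qquad k=0,1,2.$$
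Let $X^{(k)}=(P^{(k)})^{-1}$. For a vertex $v$ and an entry $x=(i,j)$, define
$$\rho_v=\sum_{k=0}^2X^{(k)}_{vv},\qquad h_x=\frac{\rho_i+\rho_j}{2},\qquad L^{(k)}_x=\frac{X^{(k)}_{ij}}{h_x}.$$
The *price* of the value $a$ at $x$ is
$$q_x(a)=L^{(2)}_x-2aL^{(1)}_x+a^2L^{(0)}_x.$$
Let $a_x$ be a minimizer of $q_x$ on $[-1,1]$. All these quantities are recomputed after each move.

> **Algorithm 1.** Start with $C=0$, $Q=0$, $\hat M=0$ and $S=\emptyset$. Let $\eta=\theta/(2p)$. There are three moves at an entry $x$.
>
> **Commit.** This is allowed if $C_x<1$ and $q_x(a_x)\le\theta/2$. Let $s=\min\{1-C_x,\ \theta/(128h_x)\}$. Replace $\hat M_x$ by $(C_x\hat M_x+sa_x)/(C_x+s)$, add $s$ to $C_x$, and add $s(z-a_x)^2$ to $Q_x$.
>
> **Learn from $y$.** Let $u=\theta/(128h_x)$. Subtract $u\big[(z-y)^2-(a_x-y)^2\big]$ from $Q_x$.
>
> **Revisit** (exact model only). This is allowed if $x\in S$ and $|q_x(M^\star_x)|>\eta$. Subtract $\operatorname{sign}(q_x(M^\star_x))\,\frac{\eta}{64h_x}\,(z-M^\star_x)^2$ from $Q_x$.
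>
> To *settle* is to make commit and revisit moves until none is allowed. Settle once at the start. In round $t$:
>
> 1. Receive $(x_t,y_t)$ and add $x_t$ to $S$.
> 2. If $C_{x_t}<1$, learn from $y_t$ at $x_t$.
> 3. Settle.

Once $C_x=1$, the value $\hat M_x$ never changes.

The analysis uses the potential $\Phi=\sum_k\log\det P^{(k)}$. If some value at an entry is cheap, committing to it does not decrease $\Phi$. If every value is expensive, learning from any observation there increases $\Phi$ by $\Omega(\theta^2)$. The potential can rise by only $O(p\log p)$, which bounds the misses. The prices of the true values then supply the witness.

**Theorem 5.** *Algorithm 1 uses $\operatorname{poly}(p,1/\theta)$ arithmetic operations per round. For every $M^\star\in\mathcal B$ and every adversary, it has the following properties.*

1. *(Anticipation.) There are at most $B$ misses. Moreover, $\|C\|_1\le|F|+B$ at all times.*
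2. *(Accuracy.) With probability at least $1-\delta$, after every round and for all $R,T$,*
$$\operatorname{Err}\le3\theta(|F|+2B)+p\log(2/\delta),$$
$$\operatorname{Err}(R,T)\le3\theta\sqrt{\operatorname{vol}(R)\operatorname{vol}(T)}+\theta^2\log(2p/\delta)\operatorname{vol}(R\cup T).$$
*In the exact model, both bounds hold surely without their last terms.*
3. *(Maximality.) In the exact model, after every round there is a $Z\in\mathcal B$ with $Z=0$ on $S$ and $Z\ge\theta/10$ outside $F$.*

The second accuracy bound protects small communities: the error among a group of users and movies is controlled by that group's own volume. The proof is in Appendix A.1. Taking $\theta=\varepsilon/4$ and $\delta=1/n$ gives Corollary 2.

When samples are available, anticipation implies that $F$ covers the probability mass of their distribution.

**Corollary 6.** *Suppose that $N$ prescribed rounds use fresh draws from a distribution $\mu$, and all other rounds are adversarial. At the end, $\mathbb E\,\mu(\mathcal X\setminus F)\le B/N$. In particular, $\mathbb E|F|\ge(1-B/N)/\max_x\mu(x)$.*

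*Proof.* Since $F$ only grows, each of these rounds is a miss with probability at least the final value of $\mathbb E\,\mu(\mathcal X\setminus F)$. These probabilities sum to at most $B$. ∎

## 4 Optimal Coverage from Noisy Data

Now let $S$ be any fixed set, possibly depending on $M^\star$. For $x\in S$ we see independent values $Y_x\in[-1,1]$ with means $M^\star_x$.

Revisit moves would fit the noise. We therefore choose the region using only the locations, as in [13], and estimate the values afterwards.

> **Algorithm 2.**
>
> 1. Run Algorithm 1 in the exact model on the entries of $S$, giving each the value $0$. Keep $C$ and $F$, and set $W=C-Q^{(2)}$. This matrix is supported on $S$.
> 2. Return $F$ and a matrix $\hat M\in\mathcal B$ that minimizes $\|W\circ(Y-\hat M)\|^*$ to additive accuracy $\theta$.

Step 2 is a semidefinite program. The weights $W$ may be negative and may rely on heavy cancellation. Nevertheless, the positivity of $P^{(2)}$ bounds their row and column norms, which is enough to average out the noise.

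**Theorem 7.** *For every $S$, Algorithm 2 runs in polynomial time and has the following properties.*

1. *For every $M^\star\in\mathcal B$, with probability at least $1-\delta$,*
$$\operatorname{Err}\le\big(50+12\sqrt{\log(1/\delta)}\big)\,\theta\,(|F|+2B).$$
2. *There is a $Z\in\mathcal B$ with $Z=0$ on $S$ and $Z\ge\theta/10$ outside $F$.*
3. *Let a possibly randomized procedure map exact values on $S$ to a confidence matrix $C'$ and an estimate $M'$. Suppose that, for every $M^\star\in\mathcal B$,*
$$\mathbb E\sum_xC'_x(M'_x-M^\star_x)^2\le\varepsilon'\,\mathbb E\|C'\|_1.$$
*Then, whenever $\|M^\star\|_{\max}\le1/2$,*
$$\mathbb E\sum_{x\notin F}C'_x\le\frac{400\,\varepsilon'}{\theta^2}\,\mathbb E\|C'\|_1.$$

The proof is in Appendix A.2. For fixed $\theta$ in the example of the introduction, Lemma 14 shows that the witness has mean square $o(1)$ with high probability. Hence $|F|=(1-o(1))n^2$.

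## 5 Lower Bounds

Let $m=n$. Call a learner *$\varepsilon$-accurate* if, for every $M^\star\in\mathcal B$ and every adversary, with probability at least $0.99$ its total squared error on $F$ is always at most $\varepsilon(|F|+n^{3/2})$. The learner may be randomized and computationally unbounded. The learner of Corollary 2 qualifies when $\varepsilon\ge n^{-1/5}$ and $n$ is large.

**Theorem 8.** *Let $n$ be large, and let $n^{-1/5}\le\varepsilon\le c$ for a small absolute constant $c$.*

1. *Even in the exact model, every $\varepsilon$-accurate learner has $\Omega(n\log n/\varepsilon)$ expected misses on some sequence.*
2. *With noise, every $\varepsilon$-accurate learner has $\Omega(n/\varepsilon^2)$ misses in the worst case.*
3. *There is a pattern $S$ whose exact values determine every matrix in $\mathcal B$ to mean squared error $O(n^{-1/2}\log^2n)$. From noisy values on $S$, no procedure can guarantee, with probability $0.99$, to complete $96\%$ of the entries with mean squared error $o(n^{-1/4})$.*

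Part 3 shows that the exponent $2$ in Corollary 3 cannot be lowered.

Our accuracy guarantee applies to low-rank matrices, but maximality is measured against the max-norm ball. There is a computational reason for this.

**Proposition 9.** *Assume the Small Set Expansion Hypothesis. For all fixed $k\ge1$ and $\gamma>0$, it is NP-hard to distinguish the following two kinds of pattern $S$.*

1. *Any two matrices in $[-1,1]^{n\times n}$ of rank at most $k$ that agree on $S$ have mean squared difference at most $\gamma$.*
2. *Some rank-one $0/1$ matrix with at least $n^2/5$ ones vanishes on $S$.*

An algorithm with optimal coverage relative to rank $k$ would distinguish these cases on all-zero data. It would have to publish almost everything in the first case, and accuracy forbids this in the second. The proofs are in Appendix A.3.

## 6 Conclusion

**No sampling model is needed.** Along any sequence of observations, an efficient learner can publish accurate and permanent values for all but $O(n\log n/\varepsilon^2)$ requests before they arrive.

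**Coverage can be optimal for each pattern.** Every pattern divides the matrix into a region that can be completed from noisy data and a region in which even exact data leave each entry ambiguous. The division can be computed in polynomial time.

We have proved maximality for exact observations, and for noise that is independent of the locations. We do not know whether it can be retained when the locations depend on earlier noise.

## A Supporting Proofs

### A.1 Proof of Theorem 5

For $f(z)=f_0+f_1z+f_2z^2$, write $\Lambda_x(f)=\sum_kf_kL^{(k)}_x$. Thus $q_x(a)=\Lambda_x((z-a)^2)$.

**Lemma 10 (One move).** *Suppose that every $P^{(k)}$ is positive definite. Add $sf$ to $Q_x$ and $\gamma$ to $C_x$, where $\max_k|f_k|\le3$, $0\le\gamma\le|s|$ and $|s|h_x\le1/16$. Then every $P^{(k)}$ remains positive definite, and $\Phi$ increases by at least*
$$2h_x\big(\theta\gamma-s\Lambda_x(f)\big)-64s^2h_x^2.$$

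*Proof.* Let $x=(i,j)$ and $P=\bigoplus_kP^{(k)}$. The move adds to $P$ a matrix $H$ supported on six coordinates. In block $k$, its restriction to $\{i,j\}$ is
$$\begin{pmatrix}\theta\gamma&-sf_k\\-sf_k&\theta\gamma\end{pmatrix}.$$
Hence $\|H\|_{\rm op}\le4|s|$. Let $\Pi$ be the projection onto the six coordinates, and let $E=P^{-1/2}HP^{-1/2}$. Since $\|\Pi P^{-1/2}\|_F^2=\rho_i+\rho_j=2h_x$, we have
$$\|E\|_F\le\|H\|_{\rm op}\|\Pi P^{-1/2}\|_F^2\le8|s|h_x\le\tfrac12.$$
So $I+E\succ0$, and therefore $P+H\succ0$.

The inequality $\log(1+\lambda)\ge\lambda-\lambda^2$ for $|\lambda|\le1/2$ gives $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$. Finally,
$$\operatorname{tr}E=\operatorname{tr}(P^{-1}H)=2h_x\big(\theta\gamma-s\Lambda_x(f)\big).\qquad∎$$

**Lemma 11 (The barrier).** *If $P^{(k)}\succ0$, then for all $G\in\mathcal B$ and all $R,T$,*
$$\sum_{x\in R\times T}Q^{(k)}_xG_x\le\theta\sqrt{\operatorname{vol}(R)\operatorname{vol}(T)}.$$

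*Proof.* Write $G_{ij}=\langle u_i,v_j\rangle$ with vectors of norm at most $1$. For $\alpha>0$, let $A$ have rows $\alpha u_i$ for $i\in R$, rows $v_j/\alpha$ for $j\in T$, and zero rows elsewhere. Then
$$0\le\operatorname{tr}(A^\top P^{(k)}A)\le\theta\big(\alpha^2\operatorname{vol}(R)+\alpha^{-2}\operatorname{vol}(T)\big)-2\sum_{x\in R\times T}Q^{(k)}_xG_x.$$
Optimize over $\alpha$. ∎

**Anticipation and running time.** Initially $P^{(k)}=\theta^{-1}I$. We apply Lemma 10 to each kind of move.

*Commit.* Here $\gamma=s$, $f=(z-a_x)^2$, $\Lambda_x(f)\le\theta/2$ and $sh_x\le\theta/128$. The gain is at least $\theta sh_x-64s^2h_x^2\ge\theta sh_x/2$. If the move leaves $C_x<1$, then $sh_x=\theta/128$ and the gain is at least $\theta^2/256$.

*Learn.* Here $\gamma=0$ and $s=-u$. With $a=a_x$,
$$f(z)=z^2-2yz+2ay-a^2=(z-a)^2-2(y-a)(z-a).$$
The coefficients are at most $3$ in absolute value, and
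$$\Lambda_x(f)=q_x(a)+(y-a)q_x'(a)\ge q_x(a)>\theta/2.$$
The first inequality is the first-order condition at a minimizer on $[-1,1]$, which does not require convexity. The second holds because the state is settled and $C_x<1$. The gain is at least $\theta uh_x-64u^2h_x^2=\theta^2/256$.

*Revisit.* Here $\gamma=0$, $|s|h_x=\eta/64$ and $-s\Lambda_x(f)>|s|\eta$. The gain is at least $\eta^2/64$.

By induction, the matrices $P^{(k)}$ stay positive definite and $\Phi$ never decreases. Hadamard's inequality gives
$$\Phi-\Phi_{\rm initial}\le3\sum_v\log(\theta^2d_v)\le3p\log p.$$
So the number of learn moves plus the number of commits that leave $C_x<1$ is at most $B$. Each miss causes a learn move, and each entry with $0<C_x<1$ has received such a commit. This proves part 1. It also gives
$$\Gamma:=\tfrac12\sum_vd_v=\|C\|_1+\frac{p}{2\theta^2}\le|F|+2B.\tag{1}$$

There are at most $mn$ other commits, and at most $192\,p\log p/\eta^2=p^2B$ revisits. Each move takes polynomially many arithmetic operations.

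**Accuracy.** For a learn move in round $t$, let $u_t$ be its step size and $a_t$ the minimizer it uses. Put
$$e_t=a_t-M^\star_{x_t},\qquad\xi_t=y_t-M^\star_{x_t},\qquad g_t=u_t(2\xi_te_t-e_t^2).$$
This move changes $Q_{x_t}(M^\star_{x_t})$ by $-g_t$. A revisit leaves $Q_x(M^\star_x)$ unchanged. By convexity, the commits at $x$ together contribute at least $C_x(\hat M_x-M^\star_x)^2$.

The matrices $\mathbf 1_{\mathcal X}$, $M^\star$ and $M^\star\circ M^\star$ belong to $\mathcal B$. Applying Lemma 11 to them with $k=0,1,2$ yields
$$\operatorname{Err}(R,T)\le3\theta\sqrt{\operatorname{vol}(R)\operatorname{vol}(T)}+\sum_{t:\,x_t\in R\times T}g_t,\tag{2}$$
where the sum ranges over the learn moves so far. In the exact model $g_t\le0$, so (1) and (2) prove part 2. For noise we need the following lemma.

**Lemma 12.** *Fix $U>0$. Select learn moves by any rule that decides before seeing $y_t$ and selects only moves with $u_t\le U$. With probability at least $1-\delta'$, the sum of the selected $g_t$ never exceeds $2U\log(1/\delta')$.*

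*Proof.* Both $u_t$ and $e_t$ are determined before $y_t$. Conditionally, $\xi_t$ has mean zero and lies in an interval of length $2$. Hoeffding's lemma gives
$$\mathbb E\big[e^{g_t/(2U)}\mid\text{past},x_t\big]\le\exp\Big(\frac{u_t^2e_t^2}{2U^2}-\frac{u_te_t^2}{2U}\Big)\le1.$$
Apply the maximal inequality for nonnegative supermartingales. ∎

Since $X^{(k)}_{vv}\ge1/P^{(k)}_{vv}$, we have $h_x\ge3/(2\theta d_v)$ for each endpoint $v$ of $x$. Therefore
$$u_t\le\theta^2\min(d_i,d_j)/192\le p/192\qquad\text{when }x_t=(i,j).\tag{3}$$
Apply Lemma 12 to all learn moves with $U=p/192$ and $\delta'=\delta/2$. Together with (1) and (2), this proves the first accuracy bound.

For the second, let the *level* of a vertex be $\lfloor\log_2(\theta^2d_v)\rfloor$. Levels lie between $0$ and $\log_2p$ and never decrease. Give each learn move the smaller level of its endpoints at the time of the move. By (3), a move of level $\ell$ has $u_t\le2^\ell/96$.

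For each level $\ell$ and each vertex set $A$ with $|A|\ge2$, apply Lemma 12 to the level-$\ell$ moves with both endpoints in $A$, taking $\delta'=\frac\delta2p^{-2|A|}$. The total failure probability is at most
$$\frac\delta2(1+\log_2p)\sum_{r\ge2}p^{-r}\le\frac\delta2.$$
Outside the failure event, each such sum is always at most $2^\ell|A|\log(2p/\delta)/24$.

Now fix a time and sets $R,T$. Let $A_\ell$ consist of the vertices of $R\cup T$ whose current level is at least $\ell$. The past level-$\ell$ moves in $R\times T$ are exactly those with both endpoints in $A_\ell$. Since
$$\sum_\ell2^\ell|A_\ell|\le2\theta^2\operatorname{vol}(R\cup T),$$
the last term of (2) is at most $\theta^2\log(2p/\delta)\operatorname{vol}(R\cup T)$. This proves part 2.

**Maximality.** The $p\times p$ matrix with entries
$$\frac{2X^{(k)}_{vw}}{\rho_v+\rho_w}=2\int_0^\infty e^{-t\rho_v}X^{(k)}_{vw}e^{-t\rho_w}\,dt$$
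is positive semidefinite. Its diagonal entries are $X^{(k)}_{vv}/\rho_v\le1$, so $L^{(k)}\in\mathcal B$ by Lemma 4. Define $G_x=q_x(M^\star_x)$, that is,
$$G=L^{(2)}-2M^\star\circ L^{(1)}+M^\star\circ M^\star\circ L^{(0)}.$$
Then $\|G\|_{\max}\le4$.

In a settled state no commit is allowed, so $G>\theta/2$ outside $F$. No revisit is allowed, so $|G|\le\eta<\theta/2$ on $S$. In particular, $S\subseteq F$. Every row of $G\circ\mathbf 1_S$ has norm at most $\eta\sqrt n\le1$, so $G\circ\mathbf 1_S\in\mathcal B$. The matrix
$$Z=\tfrac15\,(G-G\circ\mathbf 1_S)$$
has the required properties. ∎

### A.2 Proof of Theorem 7

Every polynomial $f$ used in a move has leading coefficient $1$. Commits therefore change $C$ and $Q^{(2)}$ equally, and $W$ is supported on $S$. Neither $C$ nor $W$ depends on the noise. Lemma 11 gives $\|C-W\|^*\le\theta\Gamma$, where $1\le\Gamma\le|F|+2B$ by (1).

**Size of the weights.** Let $\omega(A)$ be the sum of the Euclidean norms of all rows and all columns of $A$. Normalizing the nonzero rows of $A$ produces a matrix in $\mathcal B$ whose inner product with $A$ is the sum of the row norms. The same holds for columns, so $\omega(A)\le2\|A\|^*$. Also,
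$$\omega(C)\le\sum_v\Big(\sum_{x\ni v}C_x\Big)^{1/2}\le\sum_v\frac{\theta d_v}{2}=\theta\Gamma.$$
Consequently $\omega(W)\le\omega(C)+\omega(C-W)\le3\theta\Gamma$.

**The noise.** The following estimate is standard; compare [11]. Let $\xi=Y-M^\star$ on $S$. Its entries are independent, centered and bounded by $2$. By convexity, replacing each entry by twice a random sign can only increase the expectation of a norm. So can replacing each random sign by $\sqrt{\pi/2}$ times a standard Gaussian. Grothendieck's inequality then gives
$$\mathbb E\|W\circ\xi\|^*\le2K_G\sqrt{\pi/2}\;\mathbb E\max_{\sigma,\tau}\sum_{i,j}W_{ij}\zeta_{ij}\sigma_i\tau_j,$$
where $\sigma,\tau$ range over sign vectors and all variables $\zeta$ are independent standard Gaussians.

For signs, $(\sigma_i\tau_j-\sigma_i'\tau_j')^2\le(\sigma_i-\sigma_i')^2+(\tau_j-\tau_j')^2$. By the Sudakov–Fernique inequality, the expected maximum is at most that of the process
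$$\sum_i\|W_{i\cdot}\|_2\,\zeta_i\sigma_i+\sum_j\|W_{\cdot j}\|_2\,\zeta'_j\tau_j,$$
which equals $\sqrt{2/\pi}\,\omega(W)$. Thus $\mathbb E\|W\circ\xi\|^*\le3.6\,\omega(W)$.

Changing $Y_x$ changes this norm by at most $2|W_x|$, and $\|W\|_F\le\omega(W)/2$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|W\circ\xi\|^*\le3\theta\Gamma\big(3.6+\sqrt{\log(1/\delta)}\big).\tag{4}$$

**Accuracy.** Put $\Delta=\hat M-M^\star$, so that $\|\Delta\|_{\max}\le2$. The choice of $\hat M$ implies $\|W\circ\Delta\|^*\le2\|W\circ\xi\|^*+\theta$. Hence
$$\operatorname{Err}=\langle C-W,\Delta\circ\Delta\rangle+\langle W\circ\Delta,\Delta\rangle\le4\theta\Gamma+4\|W\circ\xi\|^*+2\theta.$$
Substituting (4) proves part 1.

**Optimality.** Part 2 is Theorem 5(3), applied to the zero matrix. For part 3, the matrices $M^\star\pm Z/2$ lie in $\mathcal B$ and give the same data as $M^\star$. The output $(C',M')$ therefore has the same distribution in all three cases. Averaging the procedure's guarantee over the two signs gives
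$$\varepsilon'\,\mathbb E\|C'\|_1\ge\mathbb E\sum_xC'_x\frac{Z_x^2}{4}\ge\frac{\theta^2}{400}\,\mathbb E\sum_{x\notin F}C'_x.\qquad∎$$

### A.3 Proofs of the Lower Bounds

The next two lemmas are versions of the known noisy [3] and noiseless [20] rates for the max-norm. We prove the forms we need.

**Lemma 13.** *Let $n\ge25$ and $n\le N\le n^2$. Suppose a procedure makes at most $N$ adaptively chosen $\pm1$-valued observations, and then outputs values on a set $F$. For some $M^\star\in\mathcal B$, with probability at least $1/48$, either $|F|<0.96n^2$ or the total squared error on $F$ is at least $n^2\sqrt{n/N}/120$.*

*Proof.* Let $r=\lceil4\sqrt{N/n}\rceil$ and $a=r^{-1/2}$. Then $4\le r\le5\sqrt{N/n}\le n$. Take $r$ disjoint groups of $\lfloor n/r\rfloor$ rows; they cover at least half the rows. For uniform $\tau\in\{\pm1\}^{r\times n}$, set $M^\star_{ij}=a\tau_{bj}$ when row $i$ is in group $b$, and set the remaining rows to zero. This matrix lies in $\mathcal B$.

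The relative entropy between signs with means $a$ and $-a$ is at most $3a^2$. Consider the relative entropy between the transcripts before and after flipping one coordinate of $\tau$. By the chain rule, its average over $\tau$ and the coordinate is at most $3a^2N/(rn)\le3/16$. By Pinsker's inequality, the average total variation distance is below $1/3$. Any estimate therefore has the wrong sign on at least a third of the covered entries in expectation.

Clip the output to $[-a,a]$ and fill the blank entries with zero. The resulting mean squared error is at most $4a^2$ and has expectation at least $a^2/6$. It is thus at least $a^2/12$ with probability at least $1/48$. If $|F|\ge0.96n^2$, the blanks contribute at most $a^2/24$. The remainder is then at least $a^2/24\ge\sqrt{n/N}/120$. ∎

**Lemma 14.** *Let $S$ consist of $N\le n^2$ independent uniform entries. With probability $1-o(1)$, every $G\in\mathcal B$ that vanishes on $S$ has mean square $O(n\log^2n/N)$.*

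*Proof.* Fix a dyadic $a\in[1/n,1/2]$. By Grothendieck's inequality and random sampling, each $G\in\mathcal B$ is entrywise within $a/2$ of a matrix $G'$ equal to $K_G$ times an average of $J=O(a^{-2}\log n)$ rank-one sign matrices. There are at most $2^{2nJ}$ such matrices $G'$.

If $G$ vanishes on $S$, the set $\{|G'|>a/2\}$ avoids $S$ and contains $\{|G|>a\}$. By a union bound, with probability at least $1-e^{-n}$, every set of this form that avoids $S$ has density $O(nJ/N)$. Entries with $a<|G_x|\le2a$ then contribute $O(n\log n/N)$ to the mean square. Sum over the $O(\log n)$ values of $a$. The remaining entries contribute at most $4/n^2$. ∎

**Proof of Theorem 8.** *Part 1.* Let $M^\star=0$ and $d=\lfloor1/(8\varepsilon)\rfloor\le\sqrt n$. Choose $\Omega(\log n)$ disjoint groups of rows, with sizes $s_\ell=16^\ell\lceil\sqrt n\rceil$ for $\ell\ge1$. Phase $\ell$ will consist of $\lfloor dn/2\rfloor$ requests in group $\ell$, with at most $d$ in each column.

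Consider any moment in this phase. Call an entry *fresh* if it is unobserved and its row is outside the earlier groups. Let $Z$ equal $1/(2\sqrt d)$ on fresh entries and zero elsewhere. By Lemma 4,
$$\|Z\|_{\max}\le\frac{1+\sqrt d}{2\sqrt d}\le1.$$
The matrices $0$, $Z$ and $-Z$ give identical data so far. Let $f$ be the number of published fresh entries. Since $1/(4d)\ge2\varepsilon$, accuracy for both $Z$ and $-Z$ implies $2f\le|F|+n^{3/2}$ with probability at least $0.98$. On this event,
$$f\le n\sum_{\ell'<\ell}s_{\ell'}+dn+n^{3/2}\le ns_\ell/5.$$

At least $n/2$ columns have had fewer than $d$ requests in this phase. They contain at least $15ns_\ell/32$ fresh entries of group $\ell$. One of these entries is published with probability at most $0.02+32/75<1/2$, and we request it next. This defines a fixed sequence of $\Omega(dn\log n)$ requests, each of which is a miss with probability at least $1/2$.

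*Part 2.* Suppose that the learner never has more than $N$ misses. We may assume $n\le N\le n^2$. Let the adversary always name an unpublished entry. After at most $N$ rounds everything is published, with mean squared error at most $2\varepsilon$ with probability at least $0.99$. Lemma 13 gives $2\varepsilon\ge\sqrt{n/N}/120$.

*Part 3.* Take $N=\lfloor n^{3/2}\rfloor$ and a pattern satisfying Lemma 14. Half the difference of two consistent matrices in $\mathcal B$ lies in $\mathcal B$ and vanishes on $S$. This gives the bound for exact values. Lemma 13 gives the bound for noisy values. ∎

**Proof of Proposition 9.** Manurangsi [19, Lemma 9] proves the following under the hypothesis. For every $\delta>0$, it is NP-hard to distinguish $n\times n$ bipartite graphs that contain $K_{(1/2-\delta)n,(1/2-\delta)n}$ from those that contain no $K_{\delta n,\delta n}$. Let $S$ be the set of non-edges. For small $\delta$, the first case gives alternative 2.

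In the second case, let $\Delta$ be the difference of two matrices as in alternative 1. It has rank $r\le2k$, has entries in $[-2,2]$, and vanishes on $S$. Choose $r$ rows spanning maximum volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Thus $\Delta_{ij}=\langle u_i,v_j\rangle$ with $u_i\in[-1,1]^r$ and $v_j\in[-2,2]^r$.

Partition the rows and the columns into at most $b=b(k,\gamma)$ cells each, so that $\Delta$ varies by at most $\sqrt{\gamma/2}$ on every product of cells. A product of two cells of size at least $\delta n$ meets $S$, so $\Delta^2\le\gamma/2$ throughout it. The other products contribute at most $8b\delta$ to the mean square. Taking $\delta\le\gamma/(16b)$ gives alternative 1. ∎
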